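# Quadratic Coupling of Sample Sizes in Direct Sparse-Change Learning of Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the edges on which two Markov networks $P$ and $Q$ differ, when each variable has $K$ states and only the density ratio is modeled. A changed edge carries about $K^2$ parameters, and existing guarantees need that many samples from both networks. We prove that order $K$ samples from one network and order $K^2$ from the other are sufficient, and that neither number can be reduced. For a fixed number $d\ge3$ of changed edges, the bounds also match in the dimension and the signal strength, over a range of sample sizes that we specify. Thus the coupling $n_q=\Omega(n_p^2)$, a sufficient condition in the work of Liu et al. (2017), is necessary for every procedure at the smallest feasible $n_p$, even with a bounded density ratio. Under the noisy XOR hypothesis, we further show that no polynomial-time procedure handles every fixed $d$ with $K^{2-\gamma}$ samples from one network and a fixed polynomial number from the other.

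## 1. Introduction

Many experiments compare one system under two conditions in order to find the interactions that were altered. The variables often have many states, such as residues in a protein, words in a text, or finely binned expression levels. The two datasets are also often unequal: a large reference collection is set against a few observations from the new condition. It is then useful to know how small the second dataset may be, and how large the reference must be to support it.

A Markov network (MN) describes interactions through local potentials. Liu et al. [17] proposed to learn the change between two MNs from the ratio of their densities, using the Kullback–Leibler importance estimation procedure (KLIEP). Unchanged potentials cancel in the ratio, so the two networks may be dense and of unknown type.

Support consistency of this method was established by Liu, Suzuki, Relator, Sese, Sugiyama and Fukumizu [18]. For $m$ variables and $d$ changed edges, they require $n_p=\Omega(d^2\log m)$ and $n_q=\Omega(n_p^2)$. The quadratic coupling enters through the empirical normalizing constant, and they remove it when the ratio is bounded. They also consider models with a large number $b$ of features per edge. There their conditions ask for at least order $b$ samples from each network. Later analyses [9, 15] rest on consistent estimation of the change parameter, which has the same cost in $b$.

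The known lower bounds, due to Gangrade, Nazer and Saligrama [13, 14], concern Ising and Gaussian models, where $b=1$. They treat one network as known, and so constrain only the smaller sample.

In this paper, we determine how far the dependence on $b$ can be improved for unrestricted potentials on $K$ states, where $b=(K-1)^2$. The smaller sample can be reduced to order $K\asymp\sqrt b$, far too few to estimate any changed potential. The larger sample must then have order $K^2\asymp b$. This holds even for three changed edges, nearly uniform distributions and a known normalizing constant. We also prove that, under a standard hardness assumption, the saving in the smaller sample cannot be obtained efficiently for general $d$.

The closest results in distribution testing concern closeness with unequal sample sizes [3] and conditional independence [5]. In our problem, the hypothesis that one edge is unchanged involves up to $dK^2$ nuisance parameters from other edges. These act nonlinearly, through a background distribution that neither sample is large enough to learn. The techniques we borrow are credited where they are used.

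Section 2 sets up the problem and Section 3 states the results. Section 4 gives the constructions and derives the two statistical theorems from six lemmas. Section 5 examines the assumptions, and Section 6 lists what remains open. The remaining proofs are in the Appendix.

## 2. Direct Change Learning with Many States

### 2.1. Problem Formulation

We observe $n_p$ independent draws from $P$ and, independently, $n_q$ from $Q$. Both are distributions on $[K]^m$, with $K,m\ge2$. All densities are taken with respect to the uniform distribution $U$. Let $E$ be the set of pairs of distinct variables. The densities are related by

$$p=q\,e^{f_{\theta^*}},\qquad f_\theta(x)=\sum_{e\in E}\theta_e(x_e),\qquad \theta_e:[K]^2\to\mathbb R .$$

The normalizing constant and any changed node potentials are absorbed into the blocks $\theta_e$.

Let $\Pi$ be the orthogonal projection onto the $K\times K$ arrays whose rows and columns all average to zero. Its range has dimension $b=(K-1)^2$. The set of changed edges is

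$$S=\{e\in E:\Pi\theta_e^*\ne0\}.$$

This set is determined by $(P,Q)$: applying $\Pi$ to $\log(p/q)$ as a function of $x_e$, with the other variables fixed, gives $\Pi\theta^*_e$.

### 2.2. Direct Density-Ratio Estimation

Write $P_n$ and $Q_n$ for the two empirical measures. Our benchmark is the following convex form of KLIEP, with the normalizer absorbed into $\theta$:

$$\min_\theta\ Q_ne^{f_\theta}-P_nf_\theta\qquad\text{subject to}\quad\sum_e\|\theta_e\|_\infty\le B. \tag{1}$$

## 3. Limits of Direct Sparse-Change Detection

### 3.1. Notations

The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $L^2(U)$. Hence $\|\Pi\theta_e\|$ is the Euclidean norm of the parameter group of $e$ in an orthonormal feature basis. We write $p_e$ for the marginal density of $x_e$ under $P$, and $(a\otimes a')(x_u,x_v)=a(x_u)a'(x_v)$. Put $n_-=\min(n_p,n_q)$ and $n_+=\max(n_p,n_q)$.

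Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the numbers $\kappa$ and $B$ below. Their values may change between occurrences.

### 3.2. Assumptions

Fix $\kappa>1$, $B>0$, $d\ge1$ and $\varepsilon\in(0,1]$.

**Assumption 1 (Nondegenerate Background).** $q(x)\le\kappa\,q(x')$ whenever $x$ and $x'$ differ in one coordinate.

This is a form of the unbiasedness condition used in structure learning [16]. It allows dense graphs and factors of any order. Marginals inherit it. Consequently, the conditional density of a pair given any set of other variables lies in $[\kappa^{-2},\kappa^2]$.

**Assumption 2 (Sparse Bounded Ratio).** $\theta^*$ belongs to the set $\Theta$ of parameters with at most $d$ nonzero blocks and $\sum_e\|\theta_e\|_\infty\le B$.

**Assumption 3 (Signal Strength).** $\|\Pi\theta^*_e\|\ge\varepsilon$ for every $e\in S$.

No incoherence condition is imposed. The minimax error is

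$$\mathcal R=\inf_{\hat S}\ \sup_{(P,Q)}\ \Pr(\hat S\ne S),$$

where $(P,Q)$ satisfies Assumptions 1–3 and $\hat S$ may depend on $\kappa,B,d,\varepsilon$.

### 3.3. Necessary and Sufficient Conditions for Successful Change Detection

**Theorem 1.** *Let $d\ge3$ and $L=\lfloor(d+3)/2\rfloor$. There are $c_1,\varepsilon_0>0$, depending only on $\kappa,B,d$, with the following property. If $K$ is even, $m\ge2d$ and $\varepsilon\le\varepsilon_0$, then $\mathcal R\ge1/3$ in each of these cases:*

*(a) $n_-\le c_1\,(K\sqrt{\log m}+\log m)/\varepsilon^2$;*

*(b) $n_-\le c_1K^{2-2/L}$ and $n_+\le c_1K^2/\varepsilon^2$.*

The next theorem attains both bounds at once.

**Theorem 2.** *There is a constant $C$ such that, with $\Gamma=\min\{C^d\varepsilon^{-2},\,Cd^9\varepsilon^{-4}\}$, we have $\mathcal R\le1/m$ whenever*

$$n_-\ge\Gamma\,(K\sqrt{\log m}+\log m)\qquad\text{and}\qquad n_+\ge\Gamma\,(K^2+\log m).$$

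Since $n_+\ge n_-$, the two theorems combine as follows.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose $n_-\le c_1K^{2-2/L}$. Up to factors depending only on $\kappa,B,d$, the conditions*

$$n_-\gtrsim\frac{K\sqrt{\log m}+\log m}{\varepsilon^2},\qquad n_+\gtrsim\frac{K^2+\log m}{\varepsilon^2}$$

*are necessary and sufficient for $\mathcal R\le1/4$. In particular, for fixed $m$ and $\varepsilon$ and growing $K$, the smallest feasible $n_p$ has order $K$. At that order, the smallest feasible $n_q$ has order $n_p^2$.*

### 3.4. Conditions for Polynomial-Time Change Detection

The estimator behind Theorem 2 is not efficient. The convex benchmark succeeds when both samples have order $K^2$.

**Proposition 1.** *If $n_-\ge C(K^2+\log m)/\varepsilon^4$, then thresholding a solution of (1) recovers $S$ in polynomial time with probability at least $1-1/m$.*

To study whether this can be improved, we use noisy XOR. Draw independent uniform functions $\xi^\circ_0,\dots,\xi^\circ_k:\{0,\dots,N\}\to\{\pm1\}$. An *equation* consists of independent uniform indices $i_0,\dots,i_k$ and a sign $y$. The conditional mean of $y$ is $\tau\prod_j\xi_j^\circ(i_j)$ in the planted case and $0$ in the null case.

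**Assumption 4 (Noisy XOR Hypothesis).** For every $\beta>0$, there are arbitrarily large $k$, each with a constant $\tau\in(0,1)$, such that every randomized polynomial-time test given $N^\beta$ independent equations has advantage $o(1)$ as $N\to\infty$.

This is a weak form of the sparse parity-with-noise conjecture [1, 10], whose expected threshold is $N^{(k+1)/2}$ equations. See [2, 11] for evidence. It follows from the usual version with uniformly random supports: split the variables into $k+1$ blocks, and keep the constant fraction of equations that meet each block once.

**Theorem 3.** *Suppose Assumption 4 holds. For every $\gamma\in(0,1)$ and $\alpha>0$, there are constants $d$ and $\varepsilon>0$ such that, with $m=2d$, no randomized polynomial-time algorithm using*

$$n_p\le K^{2-\gamma},\qquad n_q\le K^{\alpha}$$

*has error at most $1/4$ under Assumptions 1–3 for all large even $K$. The same holds with the two sample sizes exchanged.*

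### 3.5. Discussions

First, the results determine all pairs of exponents. Let $n_p=K^x$ and $n_q=K^y$, and ask for success at every fixed $d,m,\varepsilon$. Apart from boundary cases, the answer is as follows.

| Procedures | Feasible exponents |
|---|---|
| Unrestricted | $\min(x,y)>1$ and $\max(x,y)>2$ |
| Polynomial time, under Assumption 4 | $\min(x,y)>2$ |

Second, the two samples cannot be traded against each other over a wide range. Already for $d=3$, raising $n_p$ from order $K$ to $c_1K^{4/3}$ does not lower the order of the required $n_q$. In closeness testing, by contrast, the two sizes trade off continuously [3].

Finally, there is no conflict with the bounded-ratio corollary of [18], whose constants grow with $b$. Boundedness removes the coupling once both samples have order $b$, but not at the smallest feasible $n_p$.

## 4. Proof of the Main Results

### 4.1. The Proof Outline of Theorem 1

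We build two models in which the marginal of an edge $e_0$ shifts by the same amount. In one, $e_0$ has changed. In the other, the shift is passed to $e_0$ from other changed edges through an unchanged interaction.

**Hidden signs.** We use random signs in the manner of Paninski [20]. Write each state as $(i,s)\in[K/2]\times\{\pm1\}$, and fix disjoint edges $e_0,\dots,e_k$ with $k<d$. On $e_j=(u,v)$, call $I_j=(i_u,i_v)$ the *cell* and $z_j=s_us_v$ the *sign*. Each edge has $N=K^2/4$ cells. Give them independent uniform labels $\xi_j(I)\in\{\pm1\}$, and set

$$w_j=\xi_j(I_j)\,z_j .$$

Then $\Pi w_j=w_j$ and $\|w_j\|=1$.

If $\pi$ is a density on $\{\pm1\}^{k+1}$, then $\pi(w(x))$ is a density on $[K]^m$. Under it, the cells are independent and uniform, and $w$ has density $\pi$ independently of the cells. Everything in $x$ beyond the cells and signs is independent noise.

**The unchanged interaction.** Choose a rational $\mu\in(0,1/2]$ with $2d\mu\le B$ and $(\frac{1+\mu}{1-\mu})^2\le\kappa$. Put $\bar h=(1+2/\mu)^d$ and $\varepsilon_0=\mu/\bar h$. For $1\le\ell\le k$, define

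$$r(w)=\prod_{j=1}^k(1+\mu w_j),\qquad h(w)=\sum_{T\subseteq[k],\,|T|\ge\ell}\ \prod_{j\in T}\frac{w_j}{\mu}\prod_{j\in[k]\setminus T}\Big(1-\frac{w_j}\mu\Big).$$

Expanding the products gives

$$h=\sum_{|T|\ge\ell}\hat h_T\prod_{j\in T}w_j,\qquad\sum_T|\hat h_T|\le\bar h. \tag{2}$$

If the sum defining $h$ ran over all $T$, it would equal $1$. Hence every term of $1-h$ has at least $k-\ell+1$ factors $1-w_j/\mu$. These factors are independent and centered under the density $r$. Therefore

$$\mathbb E_r[h\mid (w_j)_{j\in T}]=1\qquad\text{whenever }T\subseteq[k],\ |T|\le k-\ell. \tag{3}$$

**The two hypotheses.** Consider

$$\begin{aligned}
H_0:&\quad q=1+\varepsilon w_0h, &&p=r\,(1+\varepsilon w_0h),\\
H_1:&\quad q=1, &&p=r\,(1+\varepsilon w_0).
\end{aligned}$$

All four functions are densities, since $|\varepsilon h|\le\mu$ and $w_0$ averages to zero. Changing one coordinate alters at most two factors, each by a ratio of at most $(1+\mu)/(1-\mu)$. So all four satisfy Assumption 1.

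For $0<t\le1/2$, we have $\|\log(1+tw_j)\|_\infty\le2t$ and $\|\Pi\log(1+tw_j)\|=\operatorname{artanh}t\ge t$. Thus Assumptions 2 and 3 hold, also after exchanging $P$ and $Q$. The edge $e_0$ belongs to $S$ under $H_1$ and not under $H_0$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the two samples together, averaged over the labels. Define an intermediate law $\mathbb P_*$ by drawing the $P$-sample as under $H_0$ and the $Q$-sample uniformly. Put $\nu=n_p/N$.

**Lemma 1.** $\mathrm{TV}(\mathbb P_*,\mathbb P_1)\le2^kn_p\,\nu^{k-\ell+2}$.

**Lemma 2.** *Let $C_1=4d\,2^d\bar h^2$. If $C_1n_q\varepsilon^2\le N$, then*

$$4\,\mathrm{TV}(\mathbb P_0,\mathbb P_*)^2\le\exp\!\big\{C_1n_q\varepsilon^2(\nu^{\ell+1}+1/N)\big\}-1 .$$

**Proof of part (b).** By symmetry, take $n_p=n_-$. Choose $\ell=L-1$ and $k=2L-4$, so that $1\le\ell\le k<d$ and $k-\ell+2=L-1$. The bounds on the sample sizes give

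$$N\nu^L\le4^{L-1}c_1^L,\qquad n_q\varepsilon^2/N\le4c_1 .$$

For small $c_1$, the two lemmas yield $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/3$. Any estimator of $S$ then errs with probability at least $1/3$ under one of the two mixtures, and hence for some choice of labels.

**Proof of part (a).** Again take $n_p=n_-$, and let $q=1$. Compare $p=1$ with $p=1+\varepsilon w$, where $w$ is a hidden-sign function on an edge chosen uniformly from $\lfloor m/2\rfloor$ disjoint edges. Let $R$ be an average of $N$ independent signs. The chi-square divergence of the mixture from the null is

$$\frac{\mathbb E(1+\varepsilon^2R)^{n_p}-1}{\lfloor m/2\rfloor}\le\frac{\exp\big(\min\{n_p\varepsilon^2,\ n_p^2\varepsilon^4/(2N)\}\big)-1}{\lfloor m/2\rfloor}\le\frac{m^{2c_1}-1}{\lfloor m/2\rfloor},$$

where the last step uses $c_1\le1/4$. For small $c_1$, this is at most $4/9$ for every $m\ge2$. The total variation distance is then at most $1/3$. $\square$

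### 4.2. The Proof Outline of Theorem 2

Exchanging $P$ and $Q$ replaces $\kappa$ by at most $\kappa e^{2B}$, so we may take $n_p=n_-$. Put $A=\kappa^2e^B$. For a density $q'$ satisfying Assumption 1, define

$$M_e(q',\theta)=\mathbb E_U[q'e^{f_\theta}\mid x_e],\qquad G_e(q',\theta)=e^{-\theta_e}M_e(q',\theta).$$

For $\theta\in\Theta$, both take values in $[1/A,A]$. We call $G_e$ the *cavity field*. It is the part of the pair marginal that comes from the background and the other edges.

We will estimate the cavity fields without estimating the potentials, and divide them out of $p_e$. Split the $P$-sample into halves. Let $\delta\in(0,1)$ satisfy

$$n_q\ge d(K^2+\log m)/\delta^2,\qquad \lfloor n_p/2\rfloor\ge d(K+\log m)/\delta^2, \tag{4}$$

and write $\|g\|_\delta=\max\{\|g\|,\delta\|g\|_\infty\}$. Steps 1 and 2 use minimum-distance estimators in the sense of Yatracos [22].

**Step 1: a substitute for the background.** Among the densities $q'$ satisfying Assumption 1, let $\tilde q$ minimize

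$$\sup\big\{|(Q'-Q_n)(g(x_e)e^{f_\theta})|:\ e\in E,\ \|g\|_\delta\le1,\ \theta\in\Theta\big\}. \tag{5}$$

The density $\tilde q$ need not be close to $q$. It plays the role of a dense model [21].

**Lemma 3.** *With probability at least $1-1/(3m)$, $\ \max_e\|M_e(\tilde q,\theta^*)-p_e\|\le C\delta$.*

**Step 2: a fit to the small sample.** Let $\Omega_e$ be the set of conditional densities $\tilde q(x_e\mid x_V=y)$, where $V\cap e=\emptyset$ and $|V|\le4d$. Then $|\Omega_e|\le(1+mK)^{4d}$.

Fix $e=(u,v)$, and consider functions $\phi_j(x_j)$ on at most $2d$ edges $j\ne e$. Let $V$ consist of their endpoints other than $u$ and $v$. None of these edges contains both $u$ and $v$. Conditioning on $x_V=y$ therefore gives

$$\mathbb E_U\Big[\tilde q\prod_j\phi_j\,\Big|\,x_e\Big]=\mathbb E_{y\sim\tilde Q}\big[\omega_y\cdot(a_y\otimes a_y')\big],\qquad\omega_y\in\Omega_e. \tag{6}$$

Here $a'_y$ is the product of the factors involving $v$, and $a_y$ is the product of the others.

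Let $\mathcal G_e$ be the set of functions with values in $[1/A,A]$ that lie in

$$e^B\operatorname{conv}\{\omega\cdot(a\otimes a'):\ \omega\in\Omega_e,\ a,a'\in\{0,1\}^K\}.$$

By (6), $G_e(\tilde q,\theta)\in\mathcal G_e$ for every $\theta\in\Theta$. So although $\theta$ has about $dK^2$ parameters, its cavity fields lie in the convex hull of $\exp\{Cd(K+\log m)\}$ bounded functions. Chatterjee and Dembo [7] exploit a similar low complexity of gradients.

Let $\mathcal T_e$ consist of two kinds of test functions, where $G,G'\in\mathcal G_e$:

1. $\omega\cdot(a\otimes a')/G$, with $\omega\in\Omega_e$ and either $\|a\|_\delta\|a'\|_\infty\le1$ or $\|a\|_\infty\|a'\|_\delta\le1$;
2. $(\log G-\log G'-\beta)_+$, with $\beta\in[0,2B]$.

Put $|g|_e=\sup_{T\in\mathcal T_e}|\langle g,T\rangle|$, and note that $|g|_e\le C\|g\|$. Let $\hat p_e$ be the empirical pair density of the first half of the $P$-sample. Choose

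$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \max_e|M_e(\tilde q,\theta)-\hat p_e|_e .$$

From now on, $M_e,G_e$ are evaluated at $(\tilde q,\theta^*)$, and $\hat M_e,\hat G_e$ at $(\tilde q,\hat\theta)$.

**Lemma 4.** *Condition on a $Q$-sample for which the bound of Lemma 3 holds. With probability at least $1-1/(3m)$, $\ \max_e|\hat M_e-M_e|_e\le C\delta$.*

This weak agreement does not make $\hat\theta$ close to $\theta^*$. The next lemma, which is the main step, shows that it does determine the interaction part of each cavity field.

**Lemma 5.** *If the bound of Lemma 4 holds, then*

$$\max_e\|\Pi\log(\hat G_e/G_e)\|\le\min\{C^d\delta,\ Cd^2\sqrt\delta\}.$$

**Step 3: a test for each edge.** We use the second half of the $P$-sample to test whether $p_e/\hat G_e$ has rank one. The sample size below has the same form as in high-probability identity testing [8].

**Lemma 6.** *There is $c_0=c_0(A)\in(0,1/4)$ with the following property. Let $p$ be an unknown density on $[K]^2$ and $G$ a known function, both with values in $[1/A,A]$. For $t\ge1$, a test using $C(K\sqrt t+t)/\varepsilon^2$ draws from $p$ distinguishes*

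$$\|\Pi\log(p/G)\|\le c_0\varepsilon\qquad\text{from}\qquad\|\Pi\log(p/G)\|\ge\varepsilon/2$$

*with error probability at most $e^{-t}$.*

### 4.3. Sample Complexity

We have the identity

$$\log(p_e/\hat G_e)=\theta_e^*+\log(p_e/M_e)-\log(\hat G_e/G_e).$$

On the events of Lemmas 3 and 4, Lemma 5 therefore gives, for every $e$,

$$\|\Pi\log(p_e/\hat G_e)-\Pi\theta_e^*\|\le\min\{C^d\delta,\ Cd^2\sqrt\delta\}.$$

The right side is at most $c_0\varepsilon$ for $\delta=c\max\{C^{-d}\varepsilon,\ \varepsilon^2/d^4\}$. With this choice, (4) follows from the sample sizes in Theorem 2.

Apply Lemma 6 to each edge with $t=3\log(3m)$, and let $\hat S$ contain the edges for which the second alternative is chosen. The total error probability is at most $2/(3m)+m^2e^{-t}\le1/m$. This proves Theorem 2. $\square$

## 5. Analysis of Assumptions

### 5.1. The Hard Instances Are Well Behaved

The densities in Section 4.1 lie between $(1-\mu)^d$ and $(1+\mu)^d$, and $\mu$ may be as small as we wish. The density ratio can thus be made uniformly close to $1$. The population Fisher information of the ratio model is the covariance of the features under $P$. For centered orthonormal features, its eigenvalues lie between $\min p$ and $\max p$, so they too are close to $1$. The normalizing constants do not depend on the hidden labels.

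Theorem 1(b) is therefore not caused by heavy tails, poor conditioning or normalization. The large sample is needed to learn how the background passes a change from one edge to another.

### 5.2. Pairwise Backgrounds

The background under $H_0$ has an unchanged factor on $2(k+1)$ variables. The ratio model permits this. The factor can also be realized by pairwise potentials, if these may be strong.

Let $q$ be a positive density on $[K]^{m_0}$. Add a variable $y_\sigma\in\{0,1\}$ for each $\sigma\in[K]^{m_0}$, and consider the pairwise MN proportional to

$$\exp\Big\{\sum_\sigma y_\sigma\Big[W\Big(\sum_u\mathbf 1\{x_u=\sigma_u\}-m_0+\tfrac12\Big)+\log q(\sigma)\Big]\Big\}.$$

As $W\to\infty$, it converges in total variation to the law with $x\sim q$ and $y_\sigma=\mathbf 1\{x=\sigma\}$. Multiplying by the ratio $p/q$ and normalizing gives a second pairwise MN, with the same changed edges as before. In the limit, the added variables carry no information.

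So the construction of Theorem 1(b) also gives indistinguishable pairs of pairwise MNs, on $2d+K^{2d}$ nodes. These enlarged networks violate Assumption 1, although their marginals on the original variables satisfy it. We make no claim of a $K^2$ lower bound for backgrounds that are both pairwise and of bounded strength.

## 6. Discussion

The quadratic cost comes from locating the changes. If $S\ne\emptyset$, then Lemma 7 below and the inequality $\mathbb E_Q[(e^{f_{\theta^*}}-1)f_{\theta^*}]\ge e^{-B}\mathbb E_Qf_{\theta^*}^2$ give $\max_e\|p_e-q_e\|\ge c\varepsilon/d$. For fixed $d,m,\varepsilon$, the $L^2$ closeness test of [6] then detects that $P\ne Q$ with $O(K)$ samples from each network.

Two questions remain open. For a given $d$, we have not determined the trade-off when $n_-$ exceeds $c_1K^{2-2/L}$, although this range of exponents shrinks to a point as $d$ grows. We also do not know the optimal dependence on $d$. Theorem 2 gives either the optimal power of $\varepsilon$ or a polynomial in $d$, but not both.

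## Appendix A. Proofs

### A.1. Preliminary Facts

We use the following facts. The inequalities in (F2) and (F3) can be found in [4].

**(F1)** The unit ball of a $D$-dimensional normed space has a $1/2$-net of at most $5^D$ points. The norm of a linear functional is at most twice its largest absolute value on the net.

**(F2)** Let $Z=\sup_f(P_n-P)f$ over a class with variances at most $\sigma^2$ and absolute values at most $M$. The Talagrand–Bousquet inequality gives
$$Z\le2\,\mathbb EZ+C(\sigma\sqrt{t/n}+Mt/n)$$
with probability at least $1-e^{-t}$. For a single function, this is Bernstein's inequality.

**(F3)** With independent uniform signs $\sigma_i$, we have $\mathbb EZ\le\frac2n\mathbb E\sup_f\sum_i\sigma_if(x_i)$. For $\mathcal V\subset\mathbb R^n$, the quantity $\mathbb E\sup_{v\in\mathcal V}\sum_i\sigma_iv_i$ does not increase when a 1-Lipschitz map is applied to each coordinate. It is at most $R\sqrt{2H}$ if $\mathcal V$ lies in the convex hull of $e^H$ vectors of Euclidean length at most $R$.

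**(F4)** If $\|g\|^2\le\eta\|g\|_\delta$, then $\|g\|\le\max\{\eta,\delta\|g\|_\infty\}$. This is immediate from the definition of $\|\cdot\|_\delta$.

**Lemma 7.** *Let $Q$ satisfy Assumption 1, let $F=\sum_{e\in J}F_e(x_e)$, and put $s^2=\mathbb E_QF^2$. Then $\|\Pi F_e\|\le\kappa s$ for each $e\in J$. Moreover, $F=\sum_{e\in J}F^\circ_e(x_e)$ for some functions with $\sum_e\|F_e^\circ\|\le C|J|s$.*

*Proof.* Fix all variables outside $e$. The conditional density of $x_e$ is at least $\kappa^{-2}$, and applying $\Pi$ to $F$ gives $\Pi F_e$. Hence $s^2\ge\kappa^{-2}\|\Pi F_e\|^2$.

Now write $F=g_0+\sum_ug_u(x_u)+\sum_e\Pi F_e$, where $g_0$ is constant, $u$ runs over the endpoints of $J$, and each $g_u$ has uniform mean zero. As a function of $x_u$, the difference $F-\sum_{e\ni u}\Pi F_e$ equals $g_u$ plus a constant. Its $L^2(Q)$ norm is at most $(1+\kappa^2\deg_Ju)s$. Conditioning on the other variables gives $\|g_u\|\le C(\deg_Ju)s$.

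It follows that $\sum_u\|g_u\|\le C|J|s$. The triangle inequality in $L^2(Q)$ then gives $|g_0|\le C|J|s$. To obtain $F_e^\circ$, attach each $g_u$ to one edge containing $u$, and attach $g_0$ to any edge. $\square$

### A.2. Proof of Lemma 1

Under both laws, the $Q$-sample is uniform and independent of everything else. Condition on the cells of the $P$-sample. For observation $i$, let $T_i\subseteq\{0,\dots,k\}$ be the set of $j$ for which its cell $I_j$ also occurs on edge $e_j$ in another observation.

If $j\notin T_i$, the corresponding label occurs only once. The sign $z_j$ of observation $i$ is then uniform and independent of all other data. So the conditional law of the data depends on the density of $w$ only through its marginals on the sets $T_i$.

The densities $r(1+\varepsilon w_0h)$ and $r(1+\varepsilon w_0)$ have the same marginal on $T_i$ if $0\notin T_i$. By (3), they also have the same marginal if $|T_i\setminus\{0\}|\le k-\ell$.

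For fixed $i$, the events $j\in T_i$ are independent, and each has probability at most $\nu$. Both conditions therefore fail with probability at most $2^k\nu^{k-\ell+2}$. A union bound over $i$ completes the proof. $\square$

### A.3. Proof of Lemma 2

Let $U_j$ be the set of cells that the $P$-sample visits on $e_j$. Condition on that sample and on the labels of these cells. This information has the same law under $\mathbb P_0$ and $\mathbb P_*$. The remaining labels are still independent and uniform.

Let $\xi,\xi'$ be two independent completions of the labels, and put $R_j=N^{-1}\sum_I\xi_j(I)\xi'_j(I)$. Distinct products of the signs $z_j$ are orthogonal under $U$. By (2), the conditional chi-square divergence of the $Q$-sample from the uniform law satisfies

$$1+\chi^2=\mathbb E\Big(1+\varepsilon^2\sum_{|T|\ge\ell}\hat h_T^2\,R_0\prod_{j\in T}R_j\Big)^{n_q}.$$

We have $|R_j|\le\min\{1,\nu+|Y_j|\}$, where the $Y_j$ are independent and $NY_j$ is a sum of at most $N$ independent signs. Each product above has at least $\ell+1\ge2$ factors. Its absolute value is thus at most $2^d(\nu^{\ell+1}+\sum_jY_j^2)$.

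Put $x=2^d\bar h^2n_q\varepsilon^2/N$, which is at most $1/4$. Since $\sqrt NY_j$ is 1-sub-Gaussian,

$$\mathbb Ee^{xNY_j^2}\le(1-2x)^{-1/2}\le e^{2x}.$$

Consequently $1+\chi^2\le\exp(xN\nu^{\ell+1}+2dx)$. The bound does not depend on the conditioning, and $4\,\mathrm{TV}^2\le\chi^2$. $\square$

### A.4. Proof of Lemma 3

We first bound (5) at $Q'=Q$. For $\theta\in\Theta$, round each $\|\theta_e\|_\infty$ up to a multiple $\beta_e$ of $B/d$. Then $\sum_e\beta_e\le2B$. For a given support, there are at most $\binom{3d}{d}\le8^d$ choices of $(\beta_e)$.

The array $e^{\theta_e}$ lies in the cube $[e^{-\beta_e},e^{\beta_e}]^{K\times K}$. By multilinearity, it is enough to consider the $2^{K^2}$ vertices of each cube. By (F1), we may also restrict $g$ to $5^{K^2}$ values, at the cost of a factor $2$.

This leaves $\exp\{Cd(K^2+\log m)\}$ functions. Each has $Q$-variance at most $C$ and absolute value at most $C/\delta$. Bernstein's inequality, a union bound and (4) show that (5) is at most $C\delta$ at $Q'=Q$, with the required probability.

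By the choice of $\tilde q$, the same supremum for $\tilde Q-Q$ is at most $C\delta$. Take $g=M_e(\tilde q,\theta^*)-p_e$, so that $\|g\|_\infty\le A$. Then

$$\|g\|^2=(\tilde Q-Q)(g\,e^{f_{\theta^*}})\le C\delta\|g\|_\delta ,$$

and (F4) gives $\|g\|\le C\delta$. $\square$

### A.5. Proof of Lemma 4

Given the $Q$-sample, the test classes are fixed. Put $H=d(K+\log m)$ and $n=\lfloor n_p/2\rfloor$, so that $H/n\le\delta^2$. We show that $\max_e|\hat p_e-p_e|_e\le C\delta$.

Consider tests of the first kind. Replace the vector bounded in $\|\cdot\|_\delta$ by a net point, using (F1). Replace the vector bounded in $\|\cdot\|_\infty$ by a sign vector, using linearity. There remain $e^{CH}$ choices of the edge and of $\zeta=\pm\,\omega\cdot(a\otimes a')$. Each satisfies $P\zeta^2\le C$ and $\|\zeta\|_\infty\le C/\delta$.

Fix one choice, and let $Z=\sup_{G\in\mathcal G_e}(P_n-P)(\zeta/G)$. The reciprocal is $A^2$-Lipschitz on $[1/A,A]$, and $\mathcal G_e$ lies in the convex hull of $e^{CH}$ functions bounded by $A$. By (F3),

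$$\mathbb EZ\le\frac{2A^2}{n}\,\mathbb E\sup_G\sum_i\sigma_i|\zeta(x_i)|\,G(x_i)\le C\sqrt{H\,P\zeta^2/n}\le C\delta .$$

Apply (F2) with $t$ a sufficiently large multiple of $H$. A union bound gives $Z\le C\delta$ for all choices at once.

Tests of the second kind are bounded by $C$. Apply contraction to the positive part, separate the three summands, and apply contraction to each logarithm. By (F3), the expected supremum is again at most $C\delta$, for either sign. Then (F2) applies as before.

Combining this with Lemma 3 gives $\max_e|M_e-\hat p_e|_e\le C\delta$. The definition of $\hat\theta$ and the triangle inequality finish the proof. $\square$

### A.6. Proof of Lemma 5

Put $D_e=\log(\hat G_e/G_e)$, so that $\|D_e\|_\infty\le2\log A$. Fix an edge $e_0$. Let $J$ consist of $e_0$ and the supports of $\theta^*$ and $\hat\theta$, so that $|J|\le2d+1$.

Take any functions $(F_e)_{e\in J}$ with $|F_e|\le|D_e|$ pointwise, and set

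$$\Lambda=\sum_{e\in J}\|F_e\|_\infty,\qquad\rho=\max_{e\in J}\|F_e-D_e\|.$$

We will prove that

$$\|\Pi D_{e_0}\|\le Ce^{2\Lambda}d^2(\delta+\rho), \tag{7}$$

and then make two choices of $F$. Define $\theta'_e=\hat\theta_e+F_e$ on $J$ and $\theta'_e=0$ elsewhere. Write $M'_e,G'_e$ for the marginals and cavity fields at $(\tilde q,\theta')$.

**The cavity fields of $\theta'$ are close to those of $\theta^*$.** We use the telescoping argument behind the counting lemma for the cut norm [12, 19]. For $j\in J$,

$$e^{\theta'_j}-e^{\theta_j^*}=\frac{\hat M_j-M_j}{G_j}+e^{\hat\theta_j}\big(e^{F_j}-e^{D_j}\big), \tag{8}$$

and the last term has norm at most $C\rho$.

Fix $e\in J$ and $g$ with $\|g\|_\delta\le1$. Replacing the factors one at a time gives

$$\langle g,G'_e-G_e\rangle=\sum_{j\in J\setminus\{e\}}\langle e^{\theta'_j}-e^{\theta^*_j},W_j\rangle,\qquad W_j=\mathbb E_U\Big[\tilde q\,g(x_e)\prod_{i\in J\setminus\{e,j\}}\phi_i\,\Big|\,x_j\Big].$$

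Each $\phi_i$ is $e^{\theta_i'}$ or $e^{\theta_i^*}$, so $\prod_i\|\phi_i\|_\infty\le e^{2B+\Lambda}$.

Order the endpoints $u,v$ of $j$ so that $v\notin e$. By (6), $W_j=\mathbb E_y[\omega_y\cdot(a_y\otimes a_y')]$, and $g$ enters only through $a_y$. Let $g_y$ be $g$ as a function of $x_u$, with its other arguments fixed at $y$. It is constant if $u\notin e$. Then

$$\|a_y\|_\delta\|a_y'\|_\infty\le e^{2B+\Lambda}\|g_y\|_\delta,\qquad\mathbb E_y\|g_y\|_\delta\le(\mathbb E_y\|g_y\|^2)^{1/2}+1\le\kappa+1 .$$

The last inequality holds because the one- and two-variable marginals of $\tilde q$ are at most $\kappa^2$.

It follows that $\|W_j\|\le Ce^\Lambda$. It also follows that $W_j/G_j$ is a combination of tests of the first kind with total weight at most $Ce^\Lambda$. By (8) and the hypothesis,

$$|\langle g,G'_e-G_e\rangle|\le Ce^\Lambda d(\delta+\rho).$$

Take $g$ proportional to $G'_e-G_e$, which is bounded by $Ce^\Lambda$. Then (F4) gives $\|G'_e-G_e\|\le Ce^\Lambda d(\delta+\rho)$.

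**The marginals of $\theta'$ are close to those of $\hat\theta$.** Since $\hat M_e=e^{\hat\theta_e+D_e}G_e$,

$$M_e'-\hat M_e=e^{\theta'_e}(G'_e-G_e)+e^{\hat\theta_e}(e^{F_e}-e^{D_e})G_e .$$

Hence $\|M'_e-\hat M_e\|\le Ce^\Lambda d(\delta+\rho)$ for every $e\in J$.

**Convexity.** Let $F=\sum_{e\in J}F_e(x_e)$ and $s^2=\mathbb E_{\tilde Q}F^2$. Using the decomposition of Lemma 7,

$$e^{-B-\Lambda}s^2\le\mathbb E_{\tilde Q}\big[(e^{f_{\hat\theta}+F}-e^{f_{\hat\theta}})F\big]=\sum_{e\in J}\langle M_e'-\hat M_e,F_e^\circ\rangle\le Ce^\Lambda d^2(\delta+\rho)\,s .$$

Lemma 7 also gives $\|\Pi D_{e_0}\|\le\kappa s+\rho$. This proves (7).

**Two choices of $F$.** First take $F_e=D_e$. Then $\rho=0$ and $\Lambda\le Cd$, so (7) gives the bound $C^d\delta$.

Second, let $\beta_e=\|\theta^*_e\|_\infty+\|\hat\theta_e\|_\infty$, and let $F_e$ be $D_e$ clipped to $[-\beta_e,\beta_e]$. Then $\Lambda\le2B$. The function $T=(D_e-\beta_e)_+$ is a test of the second kind. Where $T>0$,

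$$\log(\hat M_e/M_e)=\hat\theta_e-\theta^*_e+D_e\ge T,$$

and so $\hat M_e-M_e\ge T/A$ there. Thus $\|T\|^2\le A\langle\hat M_e-M_e,T\rangle\le C\delta$.

Exchanging the two models gives the same bound for $(-D_e-\beta_e)_+$. Hence $\rho\le C\sqrt\delta$, and (7) gives the bound $Cd^2\sqrt\delta$. $\square$

### A.7. Proof of Lemma 6

We use $5n$ draws, where $n\ge C(K\sqrt t+t)/\varepsilon^2$. Constants are chosen so that the failure probabilities below sum to at most $e^{-t}$.

**A rank-one fit.** Put $\phi=p/G\in[A^{-2},A^2]$, and let $\phi_1,\phi_2$ be its row and column averages. From the first $n$ draws $x^{(i)}$, form the unbiased estimate

$$\hat\phi_1(\cdot)=\frac Kn\sum_i\frac{\mathbf 1\{x_1^{(i)}=\cdot\}}{G(x^{(i)})}.$$

Let $\tilde\phi_1$ be this estimate clipped to $[A^{-2},A^2]$, and define $\tilde\phi_2$ likewise.

Put $\eta^2=(K+t)/n$. By (F1) and Bernstein's inequality, $|\langle\hat\phi_1-\phi_1,g\rangle|\le C\eta\|g\|_\eta$ for all $g$. Clipping ensures that $\|\tilde\phi_1-\phi_1\|^2\le\langle\hat\phi_1-\phi_1,\tilde\phi_1-\phi_1\rangle$. So (F4) gives $\|\tilde\phi_1-\phi_1\|\le C\eta$. The same holds for the columns.

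Define $\phi^0=\tilde\phi_1\otimes\tilde\phi_2/\langle\tilde\phi_1,1\rangle$ and $p^0=G\phi^0$. Both are bounded above and below by positive constants, and $\Pi\log\phi^0=0$. Under the second alternative, therefore,

$$\|p-p^0\|\ge c\|\log\phi-\log\phi^0\|\ge c\varepsilon/2 .$$

Under the first alternative, $\phi$ is within $Cc_0\varepsilon$ of the rank-one array $\exp(\log\phi-\Pi\log\phi)$, which is also bounded above and below. The map $\phi\mapsto\phi_1\otimes\phi_2/\langle\phi_1,1\rangle$ fixes that array and is $C$-Lipschitz on arrays with such bounds. Hence $\|p-p^0\|\le C(c_0\varepsilon+\eta)$.

**Estimating the distance.** Put $\lambda=n/K^2$ and $s=\lceil\lambda\rceil$. Take $s$ fresh batches with independent $\mathrm{Poisson}(n/s)$ sizes. For $z\in[K]^2$, let

$$X_z=\#\{\text{batches containing }z\}-s\big(1-e^{-\lambda p^0(z)/s}\big).$$

Let $X'$ be an independent copy of $X$. Together they need at most $4n$ draws, except with probability $e^{-cn}$.

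The $X_z$ are independent. Since $\lambda/s\le1$, their means $\mu_z$ satisfy $|\mu_z|\asymp\lambda|p(z)-p^0(z)|$. The statistic $Y=\sum_zX_zX'_z$ thus has mean

$$\mathbb EY=\sum_z\mu_z^2\asymp\lambda^2K^2\|p-p^0\|^2 .$$

If $s=1$, its summands are bounded by $1$ and have variance at most $C\lambda^2$. Bernstein's inequality gives $|Y-\mathbb EY|\le C(\lambda K\sqrt t+t)$.

If $s\ge2$, each $X_z-\mu_z$ is sub-Gaussian with variance proxy $s/4\le\lambda/2$. Split $Y-\mathbb EY$ into the products of centered variables and the linear terms. The sub-exponential Bernstein inequality and Hoeffding's inequality give

$$|Y-\mathbb EY|\le C\big(\lambda K\sqrt t+\lambda t+\sqrt{\lambda t\,\mathbb EY}\big).$$

In both cases, $|Y-\mathbb EY|\le\frac12\mathbb EY+C(\lambda K\sqrt t+(1+\lambda)t)$. Divide by $\lambda^2K^2$, and put $\Delta=(K\sqrt t+t)/n\le1$. We obtain

$$c\|p-p^0\|^2-C\Delta\ \le\ \frac{Y}{\lambda^2K^2}\ \le\ C\|p-p^0\|^2+C\Delta .$$

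If $c_0$ is small and the constant in $n$ is large, a threshold of order $\varepsilon^2$ separates the two alternatives. $\square$

### A.8. Proof of Proposition 1

The feasible functions $f_\theta$ lie in the convex hull of at most $m^22^{K^2}$ functions with values $\pm B$. By (F2) and (F3), the objective of (1) is uniformly within $C\sqrt{(K^2+\log m)/n_-}$ of its expectation, with probability at least $1-1/m$.

The excess of the expected objective at $\theta$ over its value at $\theta^*$ is

$$\mathbb E_Q\big[e^{f_\theta}-e^{f_{\theta^*}}-e^{f_{\theta^*}}(f_\theta-f_{\theta^*})\big]\ge\tfrac12e^{-B}\,\mathbb E_Q(f_\theta-f_{\theta^*})^2 .$$

Solve the convex program to accuracy $c\varepsilon^2$, which takes polynomial time. By Lemma 7, the resulting $\theta$ satisfies $\|\Pi(\theta_e-\theta^*_e)\|\le\varepsilon/3$ for every $e$. Thresholding $\|\Pi\theta_e\|$ at $\varepsilon/2$ recovers $S$. $\square$

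### A.9. Proof of Theorem 3

Choose an integer $s$ with $\gamma s>\max(\alpha,2)$. Apply Assumption 4 with $\beta=\alpha+2s$ to obtain $k>s$ and $\tau$. Use the construction of Section 4.1 with $d=k+1$, $\ell=k-s$ and a rational $\varepsilon\le\min\{\varepsilon_0,\tau/\bar h\}$. Identify the cells with $\{1,\dots,N\}$, and note that $\nu\le4K^{-\gamma}$.

Suppose an algorithm as in the theorem exists. We turn it into a test for noisy XOR.

**The $P$-sample.** Generate this sample as under $H_0$, drawing fresh labels for the visited cells $U_j$. For each unvisited cell, define $\xi_j(I)=\xi_j^\circ(I)\xi_j^\circ(0)$. The reduction does not know these labels. All labels are independent and uniform, and they are independent of $\sigma=\prod_j\xi_j^\circ(0)$. For now, suppose $\sigma$ is known.

**The $Q$-sample.** Put $h_1=\sum_T|\hat h_T|$. By (2), the density $1+\varepsilon w_0h$ is the mixture, with weights $|\hat h_T|/h_1$, of the densities

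$$1+\varepsilon h_1\operatorname{sign}(\hat h_T)\prod_{j\in T\cup\{0\}}w_j .$$

Generate each observation as follows.

1. Draw $T$ with these weights, and draw uniform cells $I_0,\dots,I_k$. Let $T^\circ=\{j\in T\cup\{0\}:I_j\notin U_j\}$.
2. Read new equations until one has $i_j\in\{1,\dots,N\}\setminus U_j$ for all $j\in T^\circ$, and $i_j=0$ for all other $j$. Replace $I_j$ by $i_j$ for $j\in T^\circ$. The cells remain independent and uniform.
3. Multiply the sign $y$ of this equation by $\sigma\operatorname{sign}(\hat h_T)$, by the known labels $\xi_j(I_j)$ for $j\in(T\cup\{0\})\setminus T^\circ$, and by an independent sign of mean $\varepsilon h_1/\tau$. Call the result $y'$.
4. Draw $z_0,\dots,z_k$ uniformly subject to $\prod_{j\in T\cup\{0\}}z_j=y'$. Output a uniform $x$ with these cells and signs.

In the planted case, $\sigma y$ has conditional mean $\tau\prod_{j\in T^\circ}\xi_j(I_j)$. Given the cells, $\prod_{j\in T\cup\{0\}}w_j$ therefore has mean $\varepsilon h_1\operatorname{sign}(\hat h_T)$, and the two samples have law $\mathbb P_0$. In the null case, they have law $\mathbb P_*$ whichever value of $\sigma$ is used. By Lemma 1,

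$$\mathrm{TV}(\mathbb P_*,\mathbb P_1)\le2^kn_p\nu^{s+2}=o(1).$$

**The number of equations.** The probability that some observation has $s$ or more visited cells in step 1 is at most $2^{k+1}n_q\nu^s=o(1)$. Otherwise, since $|T|\ge k-s$, step 2 requires at most $2s$ indices to be zero. For large $K$, each equation is then accepted with probability at least $2^{-k-1}(N+1)^{-2s}$.

The expected number of equations read is thus $O(K^\alpha N^{2s})=o(N^\beta)$. By Markov's inequality, $N^\beta$ equations suffice with probability $1-o(1)$.

**The test.** Run the construction and the algorithm once for each of the two values of $\sigma$. Declare "planted" if either run returns a set that omits $e_0$.

In the planted case, the run with the correct $\sigma$ omits $e_0$ with probability at least $3/4-o(1)$. In the null case, each run omits $e_0$ with probability at most $1/4+o(1)$. The test runs in polynomial time and has advantage at least $1/4-o(1)$, contradicting Assumption 4.

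The hard instances remain admissible when $P$ and $Q$ are exchanged, which gives the last statement of the theorem. $\square$
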